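# A Collinearity Threshold of 3/8 for Cross-Validated Componentwise Smoothing Splines

Claude

*Autonomous unpublished manuscript*

Componentwise smoothing splines give each curve of a longitudinal varying coefficient model its own smoothing parameter, and these parameters are chosen together by leave-one-subject-out cross-validation. We ask whether each curve then attains its own rate of convergence. We assume time-independent covariates, boundedly many random visits per subject, finite moments, a polynomial search range, and curves that are linear or have a power-law spline bias. Cross-validation is then asymptotically optimal for prediction, but its effect on a single curve depends on an explicit collinearity index. If the index is below 3/8 and all rougher curves have smoothness exponent below 7/2, the curve attains its oracle rate. Neither constant can be increased. For two curves of different smoothness and an index above 3/8, the ratio of the smoothing parameters has an explicit positive limit, and the smoother curve inherits the rate of the rougher one. In a two-arm trial with 0/1 coding and no treatment effect, the index equals the probability of treatment, so equal allocation lies above the threshold. Cross-validating the components separately restores every oracle rate.

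KEY WORDS: Asymptotic optimality; Collinearity; Longitudinal data; Oracle rate; Phase transition; Smoothing parameters.

## 1. INTRODUCTION

In many trials and cohort studies, the covariates of a subject are recorded once and the response is recorded repeatedly. Suppose that subject $i$, $1\le i\le n$, has covariates $\mathbf X_i\in R^{k+1}$ and responses $Y_{ij}$ at times $t_{ij}\in[0,1]$, $1\le j\le m_i$, and let $N=\sum_i m_i$. The varying coefficient model is

$$Y_{ij}=\mathbf X_i^T\boldsymbol\beta(t_{ij})+\epsilon_{ij},\qquad \boldsymbol\beta=(\beta_0,\ldots,\beta_k)^T. \tag{1}$$

The curves may differ greatly in complexity. A baseline response can be strongly curved while a treatment effect is constant.

Hoover, Rice, Wu, and Yang (1998) estimated all the curves jointly. Fan and Zhang (1999) showed that a one-step local fit cannot be optimal for curves of different smoothness, and Fan and Zhang (2000) gave a two-step method for longitudinal data. Wu and Chiang (2000) and Chiang, Rice, and Wu (2001), hereafter CRW, smoothed a separate pseudo-response for each curve. CRW selected their $k+1$ spline parameters by minimizing one prediction score, the leave-one-subject-out criterion of Rice and Silverman (1991). They left the theory of this choice open.

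The closest theory is that of Xu and Huang (2012). For jointly fitted penalized splines with nonrandom smoothing parameters, they showed that the score is asymptotically equivalent, up to an additive constant, to the loss of the fitted mean. Li (1986) and Mammen and Park (2005) studied related selectors for independent data. The total loss is dominated by the roughest curve, so a first-order equivalence does not determine the rate of a smoother curve. Van de Geer and Muro (2014) and Wahl (2014) obtained separate rates for additive components, with tuning prescribed by theory.

In this article we ask whether the cross-validation of CRW preserves the separate rates that componentwise smoothing makes possible. Under the assumptions of Section 3.1, the answer has three parts. First, the global minimizer of the score is asymptotically optimal for prediction. Second, a curve keeps its oracle rate if its collinearity index is below $3/8$ and the rougher curves have exponents below $7/2$, and both constants are sharp. Third, for two curves of different smoothness we find the limiting ratio of the selected parameters and, for a bias with an exact power asymptote, the limiting inefficiency below the threshold. The proofs use an expansion of the score that resolves differences of order $1/n$ in one coordinate, far below the total loss. To our knowledge the threshold has not been noticed before.

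Section 2 defines the procedures, Section 3 states the results, and Section 4 applies them to two-arm trials. The proofs are in the Appendixes.

## 2. ESTIMATION PROCEDURES

### 2.1 Componentwise Smoothing Splines

Write $P_Nx_{ij}=N^{-1}\sum_{i,j}x_{ij}$. Any function of time inside $P_N$ is evaluated at $t_{ij}$. Let

$$\Sigma=E(\mathbf X\mathbf X^T),\qquad \hat\Sigma=n^{-1}\sum_i\mathbf X_i\mathbf X_i^T,\qquad \hat{\mathbf Z}_{ij}=\hat\Sigma^{-1}\mathbf X_iY_{ij}.$$

Let $\mathcal H$ be the Sobolev space of functions on $[0,1]$ with a square integrable second derivative. With uniform weights, the CRW estimator $\hat\beta_r=\hat\beta_{r,\lambda_r}$ minimizes

$$P_N(\hat Z_{ijr}-g)^2+\lambda_r\int_0^1g''(t)^2\,dt,\qquad g\in\mathcal H. \tag{2}$$

### 2.2 Cross-Validation

Let $\hat{\boldsymbol\beta}^{(-i)}$ be the estimator computed without subject $i$, with $\hat\Sigma$ and $N$ recomputed. The score of CRW is

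$$\mathrm{CV}(\boldsymbol\lambda)=P_N\big(Y_{ij}-\mathbf X_i^T\hat{\boldsymbol\beta}^{(-i)}\big)^2. \tag{3}$$

We denote any minimizer over the search range by $\hat{\boldsymbol\lambda}$, and the resulting estimator by $\hat{\boldsymbol\beta}^{cv}$. For comparison we also consider the separate scores

$$\mathrm{CV}_r(\lambda_r)=P_N\big(\hat Z_{ijr}-\hat\beta_r^{(-i)}\big)^2,\qquad r=0,\ldots,k. \tag{4}$$

These apply the Rice–Silverman criterion to each pseudo-response, in the spirit of the separate tuning of Fan and Zhang (2000).

*Remark 1.* The following informal calculation, which is not used in the proofs, shows where $3/8$ comes from. Consider a trial with treatment probability $p$ and no treatment effect. Roughly, $\hat\beta_0$ smooths the control mean $\bar Y_0$, and $\hat\beta_1$ smooths $\bar Y_1-\bar Y_0$. Take a frequency that the first smoother passes and the second multiplies by $a$. The prediction for a treated subject is $(1-a)\bar Y_0+a\bar Y_1$. Its variance exceeds the variance at $a=0$ by a positive multiple of $a^2-2pa$. A cubic spline with $d$ degrees of freedom has $\sum a\approx d$ and $\sum a^2\approx3d/4$, so the total is $(3/4-2p)d$. When $p>3/8$, giving a null effect more degrees of freedom *reduces* the prediction variance.

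## 3. ASYMPTOTIC PROPERTIES

### 3.1 Assumptions

For a continuous positive weight $f$ on $[0,1]$, let $\langle g,h\rangle=\int ghf$, with norm $\|\cdot\|$, and let $\gamma=\int f^{1/4}$. There is an orthonormal basis $\{\phi_\nu\}\subset\mathcal H$ with $\int\phi_\nu''g''=\mu_\nu\langle\phi_\nu,g\rangle$ for all $g\in\mathcal H$, and

$$0=\mu_1=\mu_2<\mu_3\le\cdots,\qquad \mu_\nu\sim(\pi\nu/\gamma)^4. \tag{5}$$

This is the classical Weyl formula (Birman and Solomyak 1980; see Speckman 1985 for its use with splines). We take $f$ to be the design density.

We index a smoothing parameter $\lambda$ by its asymptotic degrees of freedom

$$d=\gamma\lambda^{-1/4}/(2\sqrt2).$$

Let $S_d$ multiply the coefficient of $\phi_\nu$ by $a_\nu(d)=(1+\lambda\mu_\nu)^{-1}$. Put $b_r(d)=\beta_r-S_d\beta_r$ and $B_r(d)=\|b_r(d)\|^2$. The following conditions are in force throughout, with $k$ and $\boldsymbol\beta$ fixed.

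**A1.** The subjects are independent, and the $m_i\ge1$ are nonrandom and bounded. Each $t_{ij}$ has the continuous positive density $f$. The pairs $(t_{ij},t_{ij'})$, $j\ne j'$, have uniformly bounded densities.

**A2.** The $\mathbf X_i$ are identically distributed with all moments finite, and $\Sigma$ is nonsingular. Each $\mathbf X_i$ is independent of the times and errors. Given the times, $\epsilon_{ij}$ has mean zero, variance $\sigma^2(t_{ij})$, and uniformly bounded moments of each order. The function $\sigma^2$ is continuous and positive.

**A3.** Each $\beta_r$ is continuous. Either it is linear, in which case we set $s_r=\infty$, or $B_r(d)\asymp d^{-2s_r}$ as $d\to\infty$ for an exponent $s_r\in(1,4]$. At least one curve is nonlinear.

**A4.** Each $\lambda_r$ ranges over $\Lambda_n=[n^{-\kappa},n^\kappa]$, for a fixed $\kappa\in[4/3,4)$.

The within-subject correlation of the errors is unrestricted. We write

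$$d_r^*=n^{1/(2s_r+1)},\qquad d^*=\max_rd_r^*,\qquad J=\{l:d_l^*=d^*\}.$$

Thus $J$ indexes the roughest curves, and $d_r^*=1$ for a linear curve.

*Remark 2.* A curve whose coefficients are eventually $\pm\nu^{-s-1/2}$, $1<s<4$, has exponent $s$. A nonlinear $C^4$ curve whose second and third derivatives vanish at both endpoints, as in CRW, has exponent $4$. A typical smooth curve has exponent $5/2$ because of the boundary bias found by Rice and Rosenblatt (1983). Specifically, this holds for every $C^3$ curve whose second derivative is nonzero at an endpoint (Lemma A.1).

### 3.2 Equivalent Criterion

Let $\Pi$ be the distribution with density $f^{1/4}/\gamma$. Define

$$\Omega=\int\big[\operatorname{cov}\{\Sigma^{-1}\mathbf X\mathbf X^T\boldsymbol\beta(t)\}+\sigma^2(t)\Sigma^{-1}\big]\,d\Pi(t),\qquad \Gamma_{rl}=\Sigma_{rl}\Omega_{rl}.$$

The integrand is the covariance matrix of the pseudo-responses when $\Sigma$ is known. By the Schur product theorem, $\Gamma$ is positive definite.

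Let $a(x)=\{1+(\pi x/\sqrt8)^4\}^{-1}$, which has integral one on $(0,\infty)$. Partial fractions give

$$K(u,v):=\int_0^\infty a(x/u)a(x/v)\,dx=u\,\psi(v/u),\qquad \psi(x)=1-\frac1{1+x+x^2+x^3}. \tag{6}$$

The function $\psi$ is increasing, with $\psi(0)=0$, $\psi'(0)=1$ and $\psi(1)=3/4$. It is strictly concave, because

$$\psi''(x)=-\frac{12x^2+16x^3+12x^4}{(1+x+x^2+x^3)^3}.$$

Put $\|\mathbf g\|_\Sigma^2=\int\mathbf g^T\Sigma\mathbf g f$. For $\mathbf d=(d_0,\ldots,d_k)$, let $\mathbf b=(b_r(d_r))_r$ and

$$V(\mathbf d)=\sum_{r,l}\Gamma_{rl}K(d_r,d_l),\qquad \Phi(\mathbf d)=N\|\mathbf b\|_\Sigma^2+V(\mathbf d),\qquad \Phi_r(d)=NB_r(d)+\tfrac34\Omega_{rr}d.$$

To describe the errors, let

$$Q=\sum_r\{1+\Phi_r(d_r)\},\qquad D=1+\max_rd_r,\qquad\delta=(D/n)^{1/2}.$$

Finally, let $L_{rr}=\|b_r(d_r)\|$ and $L_{rl}=\|S_{d_l}b_r(d_r)\|$ for $l\neq r$.

**Lemma 3.1.** Assume A1–A4.

(a) There is a decomposition

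$$N\{\mathrm{CV}(\boldsymbol\lambda)-P_N\epsilon_{ij}^2\}=\Phi(\mathbf d)+\sum_{r,l}\rho_{rl}(d_r,d_l)+\rho(\mathbf d) \tag{7}$$

with the following property. For every $\varepsilon>0$ there is a $T_{n,\varepsilon}=O_p(1)$ such that, throughout $\Lambda_n^{k+1}$,

$$|\rho_{rl}|\le\varepsilon\min(d_r,d_l)+T_{n,\varepsilon}(1+N^{1/2}L_{rl}\log n),\qquad |\rho|\le T_{n,\varepsilon}(1+n^\varepsilon\delta Q). \tag{8}$$

The loss $N\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_\Sigma^2$ has a decomposition of the same form.

(b) For every $\varepsilon>0$, uniformly on $\Lambda_n$, both $N\|\hat\beta_r-\beta_r\|^2$ and $N\{\mathrm{CV}_r(\lambda_r)-P_N(\hat Z_{ijr}-\beta_r)^2\}$ differ from $\Phi_r(d_r)$ by at most $\varepsilon\Phi_r(d_r)+O_p(1)$.

Each $\rho_{rl}$ depends on at most two coordinates. The large errors that involve only rough curves therefore cancel when the parameter of a smooth curve is changed.

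By part (b), the smallest loss $\inf_{\lambda\in\Lambda_n}\|\hat\beta_{r,\lambda}-\beta_r\|^2$ has exact order $d_r^*/n$ for a nonlinear curve, and is $O_p(1/n)$ for a linear one. We call $d_r^*/n$ the oracle rate.

### 3.3 Rates and Limiting Ratios

We write $U\asymp_pW$ when $U/W$ and $W/U$ are both $O_p(1)$. The first result shows that (3) succeeds as a prediction criterion.

**Theorem 3.1.** Under A1–A4,

$$\frac{\|\hat{\boldsymbol\beta}^{cv}-\boldsymbol\beta\|_\Sigma^2}{\inf_{\boldsymbol\lambda\in\Lambda_n^{k+1}}\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_\Sigma^2}\to1\quad\text{in probability.}$$

For the individual curves, define the collinearity index

$$\theta_r=\frac1{\Gamma_{rr}}\sum_{l\ne r}\max(-\Gamma_{rl},0). \tag{9}$$

**Theorem 3.2.** Assume A1–A4.

(a) If $\theta_r<3/8$, and $s_l<7/2$ for every $l$ with $s_l<s_r$, then

$$\|\hat\beta_r^{cv}-\beta_r\|^2=O_p(d_r^*/n).$$

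(b) If $-\sum_{l\in J}\Gamma_{rl}/\Gamma_{rr}>3/8$ for some $r\notin J$, then

$$\max_{q\notin J}\|\hat\beta_q^{cv}-\beta_q\|^2\asymp_pd^*/n.$$

In case (b), some curve misses its oracle rate by a power of $n$. Neither constant in (a) can be increased.

**Corollary 3.1.** Assume A1, A2 and A4.

(a) Suppose that $\boldsymbol\beta$ satisfies A3 and $\max_r\theta_r>3/8$. Every uniform neighborhood of $\boldsymbol\beta$ then contains a vector of curves, with all exponents in $\{5/2,3\}$, for which the oracle rates are not all attained by $\hat{\boldsymbol\beta}^{cv}$.

(b) Let $k=1$, $\Sigma_{01}\ne0$ and $7/2<s_0<s_1<4$. There are curves with these exponents, and with $\theta_1$ arbitrarily close to $\Sigma_{01}^2/(\Sigma_{00}\Sigma_{11})$, such that $n\|\hat\beta_1^{cv}-\beta_1\|^2/d_1^*\to\infty$ in probability.

For two curves the transition can be described exactly. Let $\theta=-\Gamma_{01}/\Gamma_{11}$. Set $x_\theta=0$ if $\theta\le3/8$. Otherwise let $x_\theta$ be the unique positive solution of

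$$\frac{1+2x+3x^2}{(1+x+x^2+x^3)^2}=\frac3{8\theta}. \tag{10}$$

**Theorem 3.3.** Assume A1–A4, $k=1$ and $s_0<s_1$. Then $\hat d_0\asymp_pd_0^*$ and

$$\hat d_1/\hat d_0=(\hat\lambda_0/\hat\lambda_1)^{1/4}\to x_\theta\quad\text{in probability.} \tag{11}$$

Moreover, with $I_n=\|\hat\beta_1^{cv}-\beta_1\|^2/\inf_{\lambda\in\Lambda_n}\|\hat\beta_{1,\lambda}-\beta_1\|^2$, the following hold.

(a) If $\theta>3/8$, then $N\|\hat\beta_1^{cv}-\beta_1\|^2=\tfrac34\Omega_{11}x_\theta\hat d_0\{1+o_p(1)\}$.

(b) If $\theta=3/8$, $s_0<7/2$ and $\beta_1$ is nonlinear, then $I_n\to\infty$ in probability.

(c) If $\theta<3/8$, $s_0<7/2$ and $B_1(d)\sim cd^{-2s_1}$ with $c>0$ and $s_1\le4$, then, in probability,

$$I_n\to\frac{y^{-2s_1}+2s_1y}{1+2s_1},\qquad y=(1-8\theta/3)^{-1/(2s_1+1)}. \tag{12}$$

*Remark 3.* The limit (11) depends on the curves and the design only through $\theta$. The limit (12) exceeds one unless $\theta=0$, and it diverges as $\theta\uparrow3/8$. At $\theta=3/8$ with a linear $\beta_1$, we prove (11) but do not determine the rate.

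*Remark 4.* The variance term of $\Phi_r$ corresponds to the value $3/(8\sqrt2)$ for the integral of the squared equivalent kernel. This follows from Parseval's identity, since the kernel has Fourier transform $(1+\omega^4)^{-1}$. Equations (20) and (24) of CRW print $1/(4\sqrt2)$ in its place. The distinction matters for the threshold.

### 3.4 Separate Cross-Validation

Using (4) replaces one search in $k+1$ dimensions by $k+1$ univariate searches. It also gives, for each curve, optimality of the type proved by Li (1986).

**Theorem 3.4.** Assume A1–A4, and let $\check\beta_r$ be the estimator (2) at a minimizer of $\mathrm{CV}_r$. If $\beta_r$ is nonlinear, then

$$\|\check\beta_r-\beta_r\|^2\big/\inf_{\lambda\in\Lambda_n}\|\hat\beta_{r,\lambda}-\beta_r\|^2\to1\quad\text{in probability.}$$

If $\beta_r$ is linear, then $\|\check\beta_r-\beta_r\|^2=O_p(1/n)$.

## 4. APPLICATION TO TWO-ARM TRIALS

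Let $\mathbf X=(1,X)^T$ and $\beta_1\equiv0$. The integrand defining $\Omega$ is then

$$\{\sigma^2(t)+\beta_0^2(t)\}\Sigma^{-1}-\beta_0^2(t)\operatorname{diag}(1,0),$$

so that $\theta=(EX)^2/E(X^2)$. For a treatment indicator with $P(X=1)=p$, this is $\theta=p$.

Suppose that $\beta_0\in C^3$ and $\beta_0''(0)\ne0$. Under A1, A2 and A4, Theorems 3.2 and 3.3 give

$$\|\hat\beta_1^{cv}\|^2=O_p(n^{-1})\ \text{ if }p<3/8,\qquad \|\hat\beta_1^{cv}\|^2\asymp_pn^{-5/6}\ \text{ if }p>3/8.$$

With equal allocation, $x_\theta\approx.536$. The null effect thus receives about 54% as many degrees of freedom as the baseline curve, and $\hat\lambda_1/\hat\lambda_0$ tends to about $12.1$. The same limit holds for the covariate in Remark 1 of CRW, which has mean and variance one.

Using a covariate with mean zero gives $\theta=0$ in this example. Centering does not remove correlation among several covariates, however. As the noise level grows, $\Gamma$ becomes proportional to the entrywise product of $\Sigma$ and $\Sigma^{-1}$. This is the relative gain array of Bristol (1966), whose rows sum to one. The limit of $\theta_r$ is therefore at least $1-1/v_r$, where $v_r=\Sigma_{rr}(\Sigma^{-1})_{rr}$ is the uncentered variance inflation factor. For sufficiently noisy data, $v_r>1.6$ already puts $\theta_r$ above the threshold.

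## APPENDIX A: FOUR TECHNICAL LEMMAS

The positive constants $c$ and $C$ may change from line to line. We write $U\prec W$, or $U=O_\prec(W)$, if $\sup|U|/W=O_p(n^\varepsilon)$ for every $\varepsilon>0$. The supremum is over $\boldsymbol\lambda\in\Lambda_n^{k+1}$ and all free indices and test functions. By A2, $|\mathbf X_i|+|\epsilon_{ij}|\prec1$. With $R=Q/n$, A4 gives

$$n^{-1/2}\le\delta\le C\min(n^{-c},R^{1/2}),\qquad R\le C. \tag{A.1}$$

For a vector function with coefficients $\mathbf g_\nu$ in the basis $\{\phi_\nu\}$, define

$$\|\mathbf g\|_{(D)}^2=\sum_\nu(1+\nu^2/D^2)|\mathbf g_\nu|^2.$$

On $\mathcal H^{k+1}$, put

$$\operatorname{pen}(\mathbf g,\mathbf h)=\sum_r\lambda_r\int g_r''h_r'',\qquad \langle\mathbf g,\mathbf h\rangle_\lambda=\langle\mathbf g,\mathbf h\rangle+\operatorname{pen}(\mathbf g,\mathbf h).$$

**Lemma A.1.**

(a) $\|\mathbf g\|_\infty\le CD^{1/2}\|\mathbf g\|_{(D)}$ and $\|\mathbf g\|_{(D)}\le C\|\mathbf g\|_\lambda$.

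(b) $\|\boldsymbol\beta\|_{(1)}<\infty$, $\sum_\nu|\boldsymbol\beta_\nu|<\infty$, and $\|\mathbf b\|_{(D)}\le C\|\mathbf b\|$.

(c) A $C^3$ curve whose second derivative is nonzero at an endpoint has exponent $5/2$.

*Proof.* Apply the interpolation inequality $\|g\|_\infty^2\le C(M\|g\|^2+M^{-3}\int g''^2)$ on the span of $\phi_1,\ldots,\phi_M$. With (5) this gives the first of the bounds

$$\sup_t\sum_{\nu\le M}\phi_\nu^2(t)\le CM,\qquad \sup_t\sum_{\nu>M}\nu^{-2}\phi_\nu^2(t)\le C/M, \tag{A.2}$$

and dyadic summation gives the second. Part (a) follows from the Cauchy–Schwarz inequality and $1+\nu^2/D^2\le C(1+\lambda_r\mu_\nu)$.

For a nonlinear curve and $M\ge2$, we have $\sum_{\nu>M}\beta_{r\nu}^2\le CB_r(M)\le CM^{-2s_r}$. Since $s_r>1$, dyadic summation gives

$$D^{-2}\sum_{\nu>2D}\nu^2\beta_{r\nu}^2\le CD^{-2s_r}\le CB_r(d_r).$$

This proves the first and third claims of (b). The second follows from the first by Cauchy–Schwarz.

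For (c), suppose that $\beta''(0)\ne0$, and let $b=\beta-S_d\beta$ with $d\ge1$. Then $\langle b,h\rangle_\lambda=\lambda\int\beta''h''$ for all $h\in\mathcal H$. Taking $h=b$, integrating by parts and interpolating, we obtain

$$\|b\|_\lambda^2\le C\lambda\|b'\|_\infty\le C\lambda d^{3/2}\|b\|_\lambda.$$

Hence $\|b\|\le Cd^{-5/2}$. Next take $h(t)=\chi(dt)$, where $\chi$ is smooth, equals $x$ near zero, and vanishes for $x\ge1/2$. Then

$$\lambda|d\beta''(0)+O(1)|=\Big|\int b(fh+\lambda h^{(4)})\Big|\le Cd^{-1/2}\|b\|,$$

which gives the matching lower bound. ∎

Define

$$\boldsymbol\xi_{ij}=\Sigma^{-1}\mathbf X_iY_{ij}-\boldsymbol\beta(t_{ij}),\qquad\boldsymbol\eta_{ij}=\mathbf X_i\epsilon_{ij},$$

with coordinates $\xi^r_{ij}$ and $\eta^r_{ij}$. Call any fixed linear combination $\alpha_{ij}$ of these coordinates a *noise array*. It has mean zero given the times. Put $\alpha_i(g)=\sum_j\alpha_{ij}g(t_{ij})$ and $\bar\alpha(g)=N^{-1}\sum_i\alpha_i(g)$. For vector functions, put $\bar{\boldsymbol\xi}(\mathbf g)=P_N\boldsymbol\xi_{ij}^T\mathbf g$, and define $\bar{\boldsymbol\eta}$ likewise. Because the $m_i$ are bounded,

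$$E\alpha_i(g)^2\le C\|g\|^2,\qquad E\bar\alpha(g)^2\le C\|g\|^2/n. \tag{A.3}$$

**Lemma A.2.** For $G_i=I$ and for $G_i=\mathbf X_i\mathbf X_i^T$,

$$P_N\mathbf g^TG_i\mathbf h-\langle\mathbf g,E(G_1)\mathbf h\rangle\prec\delta\|\mathbf g\|_{(D)}\|\mathbf h\|_{(D)}.$$

For every noise array, $\bar\alpha(g)\prec\delta\|g\|_{(D)}$.

*Proof.* Doubling $D$ changes the norm by at most a factor of two, so it suffices to treat $O(\log n)$ dyadic values of $D$. The squared dual norm of $\bar\alpha$ is $\sum_\nu\bar\alpha(\phi_\nu)^2/(1+\nu^2/D^2)$, whose mean is at most $CD/n$. Markov's inequality proves the second claim.

For the first claim, (A.2) shows that discarding the coefficients with $\nu>n^6$ changes a unit vector of $\|\cdot\|_{(D)}$ by at most $CDn^{-3}$ in supremum norm. This is negligible. On the remaining space, subject $i$ contributes a nonnegative definite matrix $W_i$, written in an orthonormal basis for $\|\cdot\|_{(D)}$.

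Condition on the covariates and let $L=1+\max_i|\mathbf X_i|^2\prec1$. Then $\|W_i\|\le CLD/n$ and $\|EW_i\|\le CL/n$, so $\|\sum_iEW_i^2\|\le CL^2D/n$. The matrix Bernstein inequality (Tropp 2012, Theorem 1.4) states that independent centered symmetric $p\times p$ matrices $U_i$, with $\|U_i\|\le u$ and $\|\sum EU_i^2\|\le v$, satisfy

$$P\Big(\Big\|\sum U_i\Big\|\ge x\Big)\le2p\exp\{-x^2/(2v+2ux/3)\}.$$

Hence $\|\sum_i(W_i-EW_i)\|\prec\delta$. Finally, $P_NG_i-EG_1=O_p(n^{-1/2})$. ∎

**Lemma A.3.** Let $\alpha,\alpha'$ be noise arrays with conditional covariance $w(t_{ij})$ given the times, and let $\omega=\int w\,d\Pi$. For every $\varepsilon>0$, uniformly over nonincreasing sequences with $0\le c_\nu\le\min(1,Cn^4\nu^{-4})$, both

$$\sum_\nu c_\nu\{N\bar\alpha(\phi_\nu)\bar\alpha'(\phi_\nu)-\omega\}\qquad\text{and}\qquad N^{-1}\sum_\nu c_\nu\sum_{i\ne i'}\alpha_i(\phi_\nu)\alpha'_{i'}(\phi_\nu)$$

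are at most $\varepsilon\sum_\nu c_\nu+O_p(1)$ in absolute value. In addition,

$$\sum_\nu a_\nu(u)\le C(1+u),\qquad\Big|\sum_\nu a_\nu(u)a_\nu(v)-K(u,v)\Big|\le\varepsilon\min(u,v)+C_\varepsilon. \tag{A.4}$$

*Proof.* By (5), for all $\nu$ beyond an index depending only on $\varepsilon$, $a_\nu(u)$ lies between $a\{(1+\varepsilon)\nu/u\}$ and $a\{(1-\varepsilon)\nu/u\}$. Comparing monotone sums with integrals proves (A.4). By polarization we may take $\alpha=\alpha'$ in the other claims.

The function $w$ is continuous. We first show that the matrix $W_M=(\langle w\phi_\nu,\phi_{\nu'}\rangle)_{\nu,\nu'\le M}$ satisfies

$$M^{-1}\operatorname{tr}W_M\to\omega. \tag{A.5}$$

For $|u|\,\|w\|_\infty\le1/2$, let $\tilde\mu_\nu$ be the eigenvalues of $\|g\|^2+\int g''^2$ relative to $\int g^2(1+uw)f$. They differ by at most $2$ from the eigenvalues in (5) for the weight $(1+uw)f$. Thus

$$(1+\mu_\nu)/\tilde\mu_\nu\to\Big\{\int(1+uw)^{1/4}d\Pi\Big\}^4\le e^{u\omega}.$$

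The Rayleigh–Ritz principle on the span of $\phi_1,\ldots,\phi_M$ gives $\det(I+uW_M)\le\prod_{\nu\le M}(1+\mu_\nu)/\tilde\mu_\nu$. On the other hand, $\log\det(I+uW_M)\ge u\operatorname{tr}W_M-Mu^2\|w\|_\infty^2$. Therefore

$$\limsup_M\,uM^{-1}\operatorname{tr}W_M\le u\omega+u^2\|w\|_\infty^2.$$

Letting $u$ tend to zero from both sides proves (A.5).

Now let $\mathbf y_i=(\alpha_i(\phi_\nu))_{\nu\le M}$, and put

$$F_M=N^{-1}\sum_i|\mathbf y_i|^2,\qquad U_M=N^{-1}\sum_{i\ne i'}\mathbf y_i^T\mathbf y_{i'}.$$

The terms with $j=j'$ contribute $\operatorname{tr}W_M$ to $EF_M$. Each term with $j\ne j'$ is the inner product of a uniformly bounded function of $(s,t)$ with $\sum_{\nu\le M}\phi_\nu(s)\phi_\nu(t)$, which has norm $M^{1/2}$. Hence $EF_M=\omega M+o(M)$ uniformly in $n$. By (A.2), $\operatorname{var}F_M\le CM^2/n$. By (A.3), the covariance matrices of the $\mathbf y_i$ have bounded norm, so $EU_M^2\le CM$.

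Apply Chebyshev's inequality at the points $M=\lceil M_0(1+\varepsilon)^j\rceil$, up to the first one exceeding $n^2$. For large $M_0$, the bound $|F_M-\omega M|+|U_M|\le\varepsilon M$ holds at all these points, except with probability $C_\varepsilon(M_0^{-1}+n^{-1}\log n)$.

Both $F_M$ and $F_M+U_M$ are nondecreasing in $M$. The bound therefore extends between grid points, with $C\varepsilon$ in place of $\varepsilon$. The values with $M\le M_0$ are $O_p(1)$. Consequently, for every $\varepsilon>0$,

$$|F_M-\omega M|+|U_M|\le\varepsilon M+O_p(1)\qquad\text{uniformly in }M\le n^2.$$

Summation by parts proves the claims for the terms with $\nu\le n^2$. The remaining terms are dominated by a variable with mean at most $C\sum_{\nu>n^2}n^4\nu^{-4}=o(1)$. ∎

**Lemma A.4.** For every noise array, uniformly over $u,v$ in the search range,

$$|\bar\alpha(S_ub_r(v))|\le O_p(n^{-1/2}\log n)\|S_ub_r(v)\|.$$

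The same bound holds with $S_u$ omitted.

*Proof.* We may assume that $\beta_r$ is nonlinear. Cover the range of $(\log u,\log v)$ by $O(\log^2n)$ unit squares. On each square, $\|S_ub_r(v)\|$ varies by a bounded factor. Differentiating $S_ub_r(v)$ in $\log u$, in $\log v$, or once in each multiplies every coefficient by a number of modulus at most $16$.

For a smooth function $G$ on a unit square,

$$\sup G^2\le C\iint(G^2+G_1^2+G_2^2+G_{12}^2),$$

where subscripts denote derivatives. By (A.3), the supremum of $\bar\alpha(S_ub_r(v))^2/\|S_ub_r(v)\|^2$ over one square thus has mean at most $C/n$. Sum over the squares and apply Markov's inequality. The case without $S_u$ uses the same argument in one variable. ∎

## APPENDIX B: PROOF OF LEMMA 3.1

We linearize the spline about its population smoother, as in Cox (1983) and Nychka (1995). Let $S=\operatorname{diag}(S_{d_r})$, and put

$$A=\hat\Sigma^{-1}\Sigma-I,\qquad A_i=(\hat\Sigma^{-1}-\hat\Sigma_{-i}^{-1})\Sigma.$$

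Then $\hat{\mathbf Z}_{ij}=(I+A)\{\boldsymbol\beta(t_{ij})+\boldsymbol\xi_{ij}\}$ and $|A|=O_p(n^{-1/2})$. With probability tending to one, all these inverses exist and $|A_i|\le C(1+|\mathbf X_i|^2)/n$ for every $i$.

*Step 1: the full fit.* Let $T$ and $T_i$ represent, in $\langle\cdot,\cdot\rangle_\lambda$, the forms

$$P_N\mathbf g^T\mathbf h+\operatorname{pen}(\mathbf g,\mathbf h),\qquad N^{-1}\sum_{i'\ne i}\sum_j(\mathbf g^T\mathbf h)(t_{i'j})+(1-m_i/N)\operatorname{pen}(\mathbf g,\mathbf h).$$

Lemmas A.1 and A.2 give $\|T-I\|+\|T_i-I\|\prec\delta$. By (A.1), the same bound holds for their inverses.

Let $\mathbf z^{[i]}$ represent the functional $\mathbf h\mapsto N^{-1}\sum_j\boldsymbol\xi_{ij}^T\mathbf h(t_{ij})$, and let $\mathbf z=\sum_i\mathbf z^{[i]}$. Then

$$z_r=\sum_\nu a_\nu(d_r)\bar\xi^r(\phi_\nu)\phi_\nu,\qquad\|\mathbf z\|_\lambda\prec\delta,\qquad\|\mathbf z^{[i]}\|_\lambda\prec D^{1/2}/n.$$

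Set $\mathbf e=\hat{\boldsymbol\beta}-\boldsymbol\beta$ and $\tilde{\mathbf e}=-\mathbf b+\mathbf z+SA\boldsymbol\beta$. With $\mathbf g=A\boldsymbol\beta-\tilde{\mathbf e}$, the normal equations of (2) read

$$\langle T(\mathbf e-\tilde{\mathbf e}),\mathbf h\rangle_\lambda=P_N\mathbf g^T\mathbf h-\langle\mathbf g,\mathbf h\rangle+\bar{\boldsymbol\xi}(A^T\mathbf h).$$

Lemma A.1 gives $\|\mathbf g\|_{(D)}+\|\tilde{\mathbf e}\|_{(D)}\prec R^{1/2}$. Lemma A.2 then yields

$$\|\mathbf e-\tilde{\mathbf e}\|_\lambda\prec\delta R^{1/2},\qquad\|\mathbf e\|_{(D)}\prec R^{1/2},\qquad\|\mathbf e+\mathbf b\|_{(D)}\prec\delta. \tag{B.1}$$

It follows that $\|\mathbf e\|_\Sigma^2=\|\tilde{\mathbf e}\|_\Sigma^2+O_\prec(\delta R)$ and

$$P_N(\epsilon_{ij}-\mathbf X_i^T\mathbf e)^2=P_N\epsilon_{ij}^2-2\bar{\boldsymbol\eta}(\tilde{\mathbf e})+\|\tilde{\mathbf e}\|_\Sigma^2+O_\prec(\delta R). \tag{B.2}$$

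*Step 2: deleting a subject.* Write $\hat{\mathbf Z}_{ij}-\hat{\boldsymbol\beta}(t_{ij})=\boldsymbol\xi_{ij}+\mathbf v_{ij}$, where

$$\mathbf v_{ij}=A\{\boldsymbol\beta(t_{ij})+\boldsymbol\xi_{ij}\}-\mathbf e(t_{ij}).$$

With $v_i=\sum_j|\mathbf v_{ij}|$, (B.1) and Lemma A.2 give $P_Nv_i^2\prec R$. Subtracting the two sets of normal equations shows that $\boldsymbol\Delta_i=\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}^{(-i)}$ satisfies

$$\begin{aligned}\langle T_i\boldsymbol\Delta_i,\mathbf h\rangle_\lambda={}&N^{-1}\sum_j(\boldsymbol\xi_{ij}+\mathbf v_{ij})^T\mathbf h(t_{ij})\\&+N^{-1}\sum_{i'\ne i}\sum_j[A_i\{\boldsymbol\beta(t_{i'j})+\boldsymbol\xi_{i'j}\}]^T\mathbf h(t_{i'j})\\&-(m_i/N)P_N(\boldsymbol\xi+\mathbf v)^T\mathbf h.\end{aligned}$$

By Lemma A.2 and (B.1), the second and third lines are $\langle A_i\boldsymbol\beta,\mathbf h\rangle$ and $-(m_i/N)\langle\mathbf b,\mathbf h\rangle$, each with error $O_\prec(\delta\|\mathbf h\|_\lambda/n)$. Therefore $T_i\boldsymbol\Delta_i=\mathbf z^{[i]}+\mathbf c_i+\mathbf r_i$, where

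$$\mathbf c_i=S(A_i\boldsymbol\beta-m_i\mathbf b/N),\qquad\|\mathbf r_i\|_\lambda\prec(\delta+D^{1/2}v_i)/n.$$

We have $\|\mathbf c_i\|_\lambda\prec1/n$. Because $S$ contracts $\|\cdot\|_{(1)}$, we also have $\|\mathbf c_i\|_\infty\le C(1+|\mathbf X_i|^2)/n$. Inverting $T_i$ and using Lemma A.1(a) gives

$$\|\boldsymbol\Delta_i-\mathbf z^{[i]}-\mathbf c_i\|_\infty\prec\delta^2(\delta+v_i),\qquad\|\boldsymbol\Delta_i\|_\infty\prec\delta^2(1+v_i). \tag{B.3}$$

Now expand $\mathrm{CV}=P_N(\epsilon_{ij}-\mathbf X_i^T\mathbf e+\mathbf X_i^T\boldsymbol\Delta_i)^2$. By (B.3) and Cauchy–Schwarz,

$$P_N(\mathbf X_i^T\mathbf e)(\mathbf X_i^T\boldsymbol\Delta_i)\prec\delta^2R^{1/2},\qquad P_N(\mathbf X_i^T\boldsymbol\Delta_i)^2\prec\delta^4,$$

$$P_N\boldsymbol\eta_{ij}^T\boldsymbol\Delta_i=P_N\boldsymbol\eta_{ij}^T\mathbf z^{[i]}+O_p(1/n)+O_\prec(\delta^2R^{1/2}).$$

The $O_p(1/n)$ term comes from $\mathbf c_i$ and is uniform in $\boldsymbol\lambda$. Combining these bounds with (B.2) and (A.1),

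$$\mathrm{CV}-P_N\epsilon_{ij}^2=\|\tilde{\mathbf e}\|_\Sigma^2+2\bar{\boldsymbol\eta}(\mathbf b)-2\bar{\boldsymbol\eta}(SA\boldsymbol\beta)-2\sum_rU^{(r)}+O_p(1/n)+O_\prec(\delta R), \tag{B.4}$$

where

$$U^{(r)}=N^{-2}\sum_\nu a_\nu(d_r)\sum_{i\ne i'}\eta_i^r(\phi_\nu)\xi_{i'}^r(\phi_\nu).$$

*Step 3: separating the coordinates.* Expand $\|\tilde{\mathbf e}\|_\Sigma^2=\sum_{r,l}\Sigma_{rl}\langle\tilde e_r,\tilde e_l\rangle$, and multiply (B.4) by $N$. The products of two biases give $N\|\mathbf b\|_\Sigma^2$. The other terms are bounded uniformly as follows.

- By Lemma A.3, $N\langle z_r,z_l\rangle$ differs from $\Omega_{rl}K(d_r,d_l)$ by at most $\varepsilon\min(d_r,d_l)+O_p(1)$. Also $N|U^{(r)}|\le\varepsilon d_r+O_p(1)$.
- By Lemma A.4, $N\langle b_r,z_l\rangle=N\bar\xi^l(S_{d_l}b_r)$ is $O_p(\log n)N^{1/2}L_{rl}$. Likewise $N\bar\eta^r(b_r)$ is $O_p(\log n)N^{1/2}L_{rr}$.
- The term $N\langle b_r,S_{d_l}(A\boldsymbol\beta)_l\rangle$ is $O_p(1)N^{1/2}L_{rl}$, because $S_{d_l}$ is self-adjoint.
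- All other terms containing $A$ are $O_p(1)$. Indeed, $\sum_\nu|\boldsymbol\beta_\nu||\bar\alpha(\phi_\nu)|=O_p(n^{-1/2})$ for every noise array, by Lemma A.1(b) and (A.3).

Each term in the first three items depends only on the coordinates shown. This proves (7) and (8). Omitting the terms that contain $\boldsymbol\eta$ gives the decomposition of the loss.

*Step 4: part (b).* The quantities in (b) depend only on $d_r$, so we may set $d_l=d_l^*$ for $l\ne r$. Then $Q\le C(\Phi_r+d^*)$. Since $d^*\le n^{1/3-c}$, considering separately $\Phi_r\ge d^*$ and $\Phi_r<d^*$ in (A.1) gives $\delta Q\le Cn^{-c}(1+\Phi_r)$. The term $N^{1/2}L_{rr}\log n$ vanishes for a linear curve. For a nonlinear curve it is $o(\Phi_r)$, because $\Phi_r\ge cd_r^*\ge cn^{1/9}$. Thus (B.1) and Step 3 give the claim for $N\|e_r\|^2$.

For $\mathrm{CV}_r$, repeat the expansion leading to (B.4), with $\xi_{ij}^r$ in place of $\epsilon_{ij}$ and the $r$th unit vector in place of the multiplier $\mathbf X_i$. The only additional term depending on $d_r$ is

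$$-2P_N[A(\boldsymbol\beta+\boldsymbol\xi_{ij})]_r(e_r-\Delta_{ir}).$$

Its absolute value is at most $\varepsilon P_N(e_r-\Delta_{ir})^2+O_p(1/n)$. By (B.1) and (B.3), $P_N(e_r-\Delta_{ir})^2=\|e_r\|^2+O_\prec(\delta R)$. This proves (b). ∎

## APPENDIX C: PROOFS OF MAIN THEOREMS

We first reduce to a deterministic problem. Given $\eta>0$, choose constants $C_j$ so that, with limiting probability at least $1-\eta$, $T_{n,1/j}\le C_j$ for all $j$. Include the analogous bounds for the losses and for the separate scores. It suffices to prove each conclusion along an arbitrary sequence of outcomes in these events. Accordingly, $O$ and $o$ below are deterministic, and we may pass to subsequences. Write $\hat b_q=b_q(\hat d_q)$.

*Proof of Theorem 3.1.* Since $\Sigma$ and $\Gamma$ are positive definite, the integral in (6) shows that $\Phi\asymp Q$. By A3, $\min Q\asymp d^*\ge n^{1/9}$. All the errors in (8) are therefore uniformly $o(\Phi)$, both for the score and for the loss. The theorem follows. ∎

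This argument also gives

$$\Phi(\hat{\mathbf d})=\min\Phi+o(d^*)\asymp d^*,\qquad\hat d_l\asymp d^*\quad(l\in J). \tag{C.1}$$

Moreover, $\rho(\mathbf d)=O(1)$ whenever $Q=O(d^*)$, since then $\delta Q\le C(d^*)^{3/2}n^{-1/2}\le Cn^{-c}$.

We shall use two identities, both checked coefficient by coefficient:

$$b_l(u)-b_l(v)=\{1-(u/v)^4\}S_vb_l(u),\qquad S_vb_q(u)=(v/u)^4S_ub_q(v).$$

The first gives

$$|\langle b_l(u)-b_l(v),\hat b_q\rangle|\le\|b_l(u)\|\,\|S_v\hat b_q\|,\qquad u\le v. \tag{C.2}$$

If $\beta_q$ is nonlinear and $\hat d_q\ge cd_q^*$, the second identity, $\|S_v\|\le1$ and A3 give

$$N\|S_v\hat b_q\|^2\le Cd_q^*\min\{1,(v/d_q^*)^{8-2s_q}\}. \tag{C.3}$$

Finally, since $0<\psi'\le1$, the function $V$ is Lipschitz and

$$\frac{\partial V}{\partial d_r}=\tfrac34\Gamma_{rr}+2\sum_{l\ne r}\Gamma_{rl}\psi'(d_r/d_l)\ge2\Gamma_{rr}(3/8-\theta_r). \tag{C.4}$$

*Proof of Theorem 3.2(a).* Put $h_q=\max(d_q^*,d_r^*)$. Call $q$ *regular* if $N\|\hat b_q\|^2=O(h_q)$.

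*Step 1: a comparison principle.* Suppose that $q$ is regular, $H\to\infty$, and $v+d_r^*=O(H)$. We claim that

$$N\|S_v\hat b_q\|^2=O(H),\qquad N^{1/2}\|S_v\hat b_q\|\log n=o(H). \tag{C.5}$$

If $s_q\ge s_r$, the first bound follows from regularity. The second holds because either $\hat b_q=0$ or $d_r^*\ge n^{1/9}$.

If $s_q<s_r$, regularity implies $\hat d_q\ge cd_q^*$, and (C.3) gives

$$N\|S_v\hat b_q\|^2\le CH\min\{1,(H/d_q^*)^{7-2s_q}\}. \tag{C.6}$$

The exponent is positive. Considering separately $H\ge(d_q^*)^{1/2}$ and $H<(d_q^*)^{1/2}$ proves (C.5).

Now let a competitor $\mathbf d'$ in the search range differ from $\hat{\mathbf d}$ only on a set $\mathcal O$, and suppose that all $q\notin\mathcal O$ are regular. Assume that

$$H\to\infty,\qquad d_r^*=O(H),\qquad H=O(d^*),\qquad \Phi_l(\hat d_l)+\Phi_l(d_l')=O(H)\quad(l\in\mathcal O).$$

Then

$$\Phi(\mathbf d')-\Phi(\hat{\mathbf d})\ge-o(H). \tag{C.7}$$

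To see this, subtract the two expansions (7) and use the minimality of $\hat{\mathbf d}$. The terms with both indices outside $\mathcal O$ cancel, and $\rho=O(1)$. For $l\in\mathcal O$, the quantity $N^{1/2}\|b_l\|\log n$ is $o(H)$ at both points, because either $b_l=0$ or $H\ge cn^{1/9}$. Together with (C.5) and (8), this makes every remaining error $o(H)$.

*Step 2: every index is regular.* Otherwise, pass to a subsequence on which $N\|\hat b_l\|^2/h_l\to\infty$ for $l$ in a nonempty set $\mathcal O$, and all other indices are regular. For $l\in\mathcal O$, the curve $\beta_l$ is nonlinear and $\hat d_l=o(d_l^*)$. Set $d_l'=h_l$ on $\mathcal O$, and let

$$H=\sum_{l\in\mathcal O}N\|\hat b_l\|^2,\qquad H'=\max_{l\in\mathcal O}h_l.$$

Then $H'\to\infty$ and $H'=o(H)$.

The part of $N\|\mathbf b\|_\Sigma^2$ with both indices in $\mathcal O$ falls from at least $cH$ to $O(H')$. By (C.2) and (C.5), the latter applied with $H'$, the mixed terms change by $O\{(HH')^{1/2}\}$. The function $V$ changes by $O(H')$. Hence $\Phi$ decreases by at least $cH-o(H)$, contradicting (C.7).

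*Step 3: $\hat d_r=O(d_r^*)$.* Otherwise, take a subsequence with $\hat d_r/d_r^*\to\infty$. Set $\mathcal O=\{r\}$, $d_r'=d_r^*$ and $H=\hat d_r$. By (C.2) and (C.5), the term $N\|\mathbf b\|_\Sigma^2$ changes by

$$O\{d_r^*+(d_r^*H)^{1/2}\}=o(H).$$

By (C.4) and $\theta_r<3/8$, $V$ decreases by at least $cH$. This again contradicts (C.7).

Steps 2 and 3 give $\Phi_r(\hat d_r)=O(d_r^*)$, and Lemma 3.1(b) completes the proof. Only Step 3 used the condition on $\theta_r$. ∎

*Proof of Theorem 3.2(b).* The upper bound follows from (C.1). If the lower bound fails, then along a subsequence $\Phi_q(\hat d_q)=o(d^*)$ for all $q\notin J$, and $\hat d_l/d^*\to y_l>0$ for $l\in J$.

Increase $\hat d_r$ to $\tau d^*$, for a fixed $\tau>0$. The quantity $NB_r$ is $o(d^*)$ at both points, so by Cauchy–Schwarz the bias term changes by $o(d^*)$. Thus

$$\frac{\Phi(\mathbf d')-\Phi(\hat{\mathbf d})}{d^*}\to\tfrac34\Gamma_{rr}\tau+2\sum_{l\in J}\Gamma_{rl}\,y_l\psi(\tau/y_l).$$

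Since $\psi'(0)=1$, the limit is negative for small $\tau$. This contradicts (C.1). ∎

*Proof of Corollary 3.1.* For (a), choose $r$ with $\theta_r>3/8$, and let $J'=\{l:\Gamma_{rl}<0\}$. For $\nu>M$, replace $\beta_{l\nu}$ by $\nu^{-3}$ if $l\in J'$ and by $\nu^{-7/2}$ otherwise. The new curves have exponent $5/2$ on $J'$ and $3$ elsewhere. By Lemma A.1 they converge uniformly to $\boldsymbol\beta$ as $M\to\infty$, so their matrices $\Gamma$ converge as well. Theorem 3.2(b) applies for large $M$.

For (b), take

$$\beta_{0\nu}=\tau\nu^{-s_0-1/2},\qquad\beta_{1\nu}=\tau\operatorname{sign}(\Sigma_{01})\nu^{-s_1-1/2}.$$

As $\tau\downarrow0$, $\theta_1$ tends to $\Sigma_{01}^2/(\Sigma_{00}\Sigma_{11})$. Fix $\tau>0$. If the conclusion fails, then $\hat d_1\asymp d_1^*$ along a subsequence. Double $\hat d_1$, and let $L=(d_0^*/d_1^*)^{s_0-7/2}\to\infty$.

No summand in the coefficient expansion of $2N\Sigma_{01}\langle b_0,b_1\rangle$ increases. Those with $d_1^*\le\nu\le2d_1^*$ decrease in total by at least

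$$cN(d_1^*/d_0^*)^4(d_1^*)^{-s_0-s_1}\asymp d_1^*L.$$

By (8) and (C.3), all other changes in (7) are $O\{d_1^*+(d_1^*)^{1/2}L\log n\}=o(d_1^*L)$. The score therefore decreases, a contradiction. ∎

*Proof of Theorem 3.3.* Here $d^*=d_0^*$, and $\hat d_0\asymp d^*$ by (C.1).

We first show that $NB_1(\hat d_1)=o(d^*)$. This is trivial for a linear $\beta_1$. Otherwise $s_0<4$. If $NB_1(\hat d_1)\ge cd^*$ along a subsequence, then $\hat d_1=o(d_1^*)$. Raising $\hat d_1$ to $d_1^*$ reduces $NB_1$ to $o(d^*)$ and changes $V$ by $o(d^*)$. By (C.2) and (C.3), it also changes the mixed bias term by $o(d^*)$. This contradicts (C.1).

Consequently, with $g(x)=3x/4-2\theta\psi(x)$,

$$\Phi(\hat{\mathbf d})=\Sigma_{00}\Phi_0(\hat d_0)+\Gamma_{11}\hat d_0\,g(\hat d_1/\hat d_0)+o(d^*).$$

The same formula holds with $\hat d_1$ replaced by $\max(x_\theta\hat d_0,d_1^*)$. Hence (C.1) gives $g(\hat d_1/\hat d_0)\le g(x_\theta)+o(1)$.

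If $\theta\le3/8$, then $g(x)>0$ for $x>0$, because $0<\psi(x)<x$. If $\theta>3/8$, then $g$ is strictly convex and its stationary point solves (10). In both cases $g(x)\to\infty$ as $x\to\infty$, and $x_\theta$ is its unique minimizer. This proves (11), and Lemma 3.1(b) gives (a).

For (b) and (c), Step 2 of the proof of Theorem 3.2(a) gives $\hat d_1\ge cd_1^*$. Consider any subsequence with $\hat d_1\asymp d_1^*$, and any competitor $d_1'\asymp d_1^*$. Apply (C.7) with $H=d_1^*$. By (C.2) and (C.6), the mixed bias term changes by $o(H)$. Since $\psi'(0)=1$, the change in $V$ is $\Gamma_{11}(3/4-2\theta)(d_1'-\hat d_1)+o(H)$. Dividing by $\Sigma_{11}$, we obtain

$$\Psi(\hat d_1)\le\Psi(d_1')+o(d_1^*),\qquad\Psi(d)=NB_1(d)+\tfrac34\Omega_{11}(1-8\theta/3)d. \tag{C.8}$$

If $\theta=3/8$, taking $d_1'$ to be a large fixed multiple of $\hat d_1$ violates (C.8). Thus $\hat d_1/d_1^*\to\infty$, and Lemma 3.1(b) proves (b).

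If $\theta<3/8$, Step 3 of the proof of Theorem 3.2(a) gives $\hat d_1\asymp d_1^*$. Let $d^\circ$ minimize $Ncd^{-2s_1}+\frac34\Omega_{11}d$. Locally uniformly in $x>0$,

$$\frac{\Psi(xd^\circ)}{Nc(d^\circ)^{-2s_1}}\to x^{-2s_1}+2s_1(1-8\theta/3)x.$$

The limit has the unique minimizer $y$, so (C.8) implies $\hat d_1/d^\circ\to y$. Lemma 3.1(b) now yields (12). ∎

*Proof of Theorem 3.4.* If $\beta_r$ is nonlinear, then $\min\Phi_r\to\infty$. By Lemma 3.1(b), the centered score and the loss, each multiplied by $N$, are both $\Phi_r\{1+o(1)\}$ uniformly. This proves the first claim. If $\beta_r$ is linear, then $\Phi_r(d)=\frac34\Omega_{rr}d$. Comparison with $d=1$ shows that the selected $d$ is bounded, so the loss is $O(1/n)$. ∎

## REFERENCES

Birman, M. S., and Solomyak, M. Z. (1980), *Quantitative Analysis in Sobolev Imbedding Theorems and Applications to Spectral Theory*, Providence, RI: American Mathematical Society.

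Bristol, E. H. (1966), On a New Measure of Interaction for Multivariable Process Control, *IEEE Transactions on Automatic Control*, 11, 133–134.

Chiang, C.-T., Rice, J. A., and Wu, C. O. (2001), Smoothing Spline Estimation for Varying Coefficient Models With Repeatedly Measured Dependent Variables, *Journal of the American Statistical Association*, 96, 605–619.

Cox, D. D. (1983), Asymptotics for M-type Smoothing Splines, *The Annals of Statistics*, 11, 530–551.

Fan, J., and Zhang, J.-T. (2000), Two-Step Estimation of Functional Linear Models With Applications to Longitudinal Data, *Journal of the Royal Statistical Society*, Ser. B, 62, 303–322.

Fan, J., and Zhang, W. (1999), Statistical Estimation in Varying Coefficient Models, *The Annals of Statistics*, 27, 1491–1518.

Hoover, D. R., Rice, J. A., Wu, C. O., and Yang, L.-P. (1998), Nonparametric Smoothing Estimates of Time-Varying Coefficient Models With Longitudinal Data, *Biometrika*, 85, 809–822.

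Li, K.-C. (1986), Asymptotic Optimality of $C_L$ and Generalized Cross-Validation in Ridge Regression With Application to Spline Smoothing, *The Annals of Statistics*, 14, 1101–1112.

Mammen, E., and Park, B. U. (2005), Bandwidth Selection for Smooth Backfitting in Additive Models, *The Annals of Statistics*, 33, 1260–1294.

Nychka, D. (1995), Splines as Local Smoothers, *The Annals of Statistics*, 23, 1175–1197.

Rice, J., and Rosenblatt, M. (1983), Smoothing Splines: Regression, Derivatives and Deconvolution, *The Annals of Statistics*, 11, 141–156.

Rice, J. A., and Silverman, B. W. (1991), Estimating the Mean and Covariance Structure Nonparametrically When the Data Are Curves, *Journal of the Royal Statistical Society*, Ser. B, 53, 233–243.

Speckman, P. (1985), Spline Smoothing and Optimal Rates of Convergence in Nonparametric Regression Models, *The Annals of Statistics*, 13, 970–983.

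Tropp, J. A. (2012), User-Friendly Tail Bounds for Sums of Random Matrices, *Foundations of Computational Mathematics*, 12, 389–434.

van de Geer, S., and Muro, A. (2014), The Additive Model With Different Smoothness for the Components, arXiv:1405.6584.

Wahl, M. (2014), A Theory of Nonparametric Regression in the Presence of Complex Nuisance Components, arXiv:1403.1088.

Wu, C. O., and Chiang, C.-T. (2000), Kernel Smoothing on Varying Coefficient Models With Longitudinal Dependent Variable, *Statistica Sinica*, 10, 433–456.

Xu, G., and Huang, J. Z. (2012), Asymptotic Optimality and Efficient Computation of the Leave-Subject-Out Cross-Validation, *The Annals of Statistics*, 40, 3003–3030.
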